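# Guess-and-Check Is Complete for Positive Univariate Exp-Log Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the guess-and-check method for recurrences that describe the worst-case or expected runtime of a recursive procedure with one real size parameter. The non-negative tolls and coefficients, and the subproblem sizes, may be arbitrary functions definable from arithmetic, $\exp$ and $\ln$, provided that each call lowers the size by at least one. A recurrence may average over a range of sizes with a polynomial weight. It may also take finite maxima and minima of unnested suprema and infima over real parameters.

We prove that one fixed family of induction hypotheses is complete for this class. Let $h$ be an exp-log function, lying between a positive constant and a polynomial if the recurrence averages. Let $\ell_k$ be the $k$-th iterate of $\ln(1+x)$. The solution $T$ is $\mathcal O(h)$ if and only if $2^kh\cdot(1-1/(1+\ell_k))$ passes the inductive check for some $k$. Otherwise $T/h\to\infty$. A dual statement holds for $\Omega(h)$. Under the same restriction on $h$, the results extend to a class of integer recurrences with floors, ceilings and sums, which contains the univariate language of Chatterjee, Fu and Murhekar.

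Comparing $T$ with $h$ is Turing equivalent to the theory of the real exponential field, and hence is decidable if Schanuel's conjecture holds. Finally, when there is no optimization over real parameters, a false upper bound fails by a factor $\Omega(\log^*x)$.

## 1 Introduction

*Recurrences in runtime analysis.* The analysis of a recursive algorithm usually ends with a recurrence and a claim $T=\mathcal O(h)$. Master theorems settle such claims for particular shapes of recurrence, chiefly those in which subproblem sizes are proportional to the input size [1, 7, 17]. Many recurrences have other shapes. They recurse on $\sqrt x$, $\ln x$ or $x-\sqrt x$ elements, their coefficients depend on $x$, or an adversary chooses the split.

*Guess-and-check.* The general method is to guess a bound and verify it by induction. Chatterjee, Fu and Murhekar [3] automated it for a language of randomized recurrences and the bounds $\ln n$, $n$ and $n\ln n$. They proved soundness and left completeness open. Their template is in fact incomplete (Example 1), for the familiar reason that a true bound need not be inductive. The textbook remedy is to subtract a suitable lower-order term [5, §4.3]. This raises the underlying questions. Does such a term always exist? Can it be found mechanically? Can a false bound be recognized?

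*Challenges.* There are three difficulties.

1. The solution need not have the order of any closed form. For instance, $T(x)=1+T(\ln x)$ grows like $\log^*x$.
2. The calls of one recurrence may act on unrelated scales, such as $x-1$, $x/2$ and $\ln x$.
3. An optimal parameter may vary more slowly than every unbounded closed form. It is therefore not enough to examine closed-form strategies (Example 5).

*Analysis problem.* We consider recurrences for one function of one variable with non-negative exp-log data, as defined in Section 2. The bound $h$ is any exp-log function. If the recurrence involves averaging or rounding, we require $h$ to lie between a positive constant and a polynomial.

*Our contributions.* For these recurrences and bounds we prove the following.

1. *Completeness.* Every true bound $\mathcal O(h)$ or $\Omega(h)$ has a guess-and-check proof. The correction to $h$ comes from a fixed sequence that does not depend on the recurrence. Moreover, either $T=\Theta(h)$, or $T/h\to0$, or $T/h\to\infty$ (Theorem 1). This result is unconditional.
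2. *Decidability.* Determining which case holds is Turing equivalent to the theory of the real exponential field. It is thus decidable under Schanuel's conjecture (Theorem 2).
3. *A gap.* Without optimization over real parameters, $T\neq\mathcal O(h)$ implies $T=\Omega(h\log^*x)$ (Theorem 3). In particular, no such recurrence has order $x\,\alpha(x)$, where $\alpha$ is the inverse Ackermann function.

*Novelty and technical contribution.* We never solve the recurrence. We show that if all our induction hypotheses fail, then a single first-order sentence, called an *obstruction*, accounts for all the failures. This step rests on a version of Bertrand's convergence test that is uniform over definable families. A maximum principle then turns the obstruction into divergence of $T/h$ or of $h/T$.

## 2 Recurrence Relations

We write $\forall^\infty x$ for "for all sufficiently large $x$", and we put $[m]=\{1,\dots,m\}$ and $a^+=\max(a,0)$.

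### 2.1 Exp-Log and Tame Functions

A set or function is *exp-log* if it is first-order definable without parameters in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. This includes case distinctions and implicit definitions, such as $x^\gamma$ with $2^{-\gamma}+3^{-\gamma}=1$.

Our structural results hold for a larger class. A set or function is *tame* if it is definable with real parameters in the Pfaffian closure of the real field. We need only the following facts about this structure.

- It is o-minimal and defines $\exp$. Antiderivatives of continuous tame functions of one variable are tame [20].
- Every tame function of one variable is eventually bounded by an iterate of $\exp$. This follows from the theorem of [14] that the structure is levelled.

We use the standard consequences of o-minimality [6]. A tame property of $x$ is eventually true or eventually false. A tame function of one variable is piecewise monotone and piecewise $C^r$, with finitely many pieces. Tame sets and functions have $C^1$ cell decompositions.

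### 2.2 Tame Recurrences

**Syntax.** Calls $\mathfrak c$, bodies $\mathfrak b$ and expressions $\mathfrak e$ are generated by

$$
\begin{aligned}
\mathfrak c&::=a\cdot\mathrm T(g)\ \Big|\ \int_\alpha^\beta q(y)\,\mathrm T(y)\,dy,\\
\mathfrak b&::=f+\mathfrak c_1+\dots+\mathfrak c_m,\\
\mathfrak e&::=\sup_{\theta\in\Theta(x)}\mathfrak b\ \Big|\ \inf_{\theta\in\Theta(x)}\mathfrak b\ \Big|\ \max(\mathfrak e,\mathfrak e)\ \Big|\ \min(\mathfrak e,\mathfrak e).
\end{aligned}
$$

The two kinds of call are *point calls* and *range calls*. An expression $\sup\mathfrak b$ or $\inf\mathfrak b$ is a *block*. Each block has its own tame family of non-empty sets $\Theta(x)\subseteq\mathbb R^r$. If these are singletons, the block is *parameter-free*.

The data $f,a,g,\alpha,\beta$ are tame functions of $(x,\theta)$, and so are the coefficients of the polynomial $q$. For $x$ above some threshold $x_0$ we require

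$$f,a\ge0,\qquad 1\le g\le x-1,\qquad 1\le\alpha\le\beta\le x-1,\qquad q\ge0\text{ on }[\alpha,\beta].$$

The recurrence is *exp-log* if all its data are exp-log.

**Integer versions.** The domain is $X=[1,\infty)$ by default. An *integer version* has domain $X=\{1,2,\dots\}$ and treats each call in one of three ways.

- A point call whose size is an integer whenever $x$ is an integer may be kept.
- In a point call with $g\le x-\ln^2x$ for large $x$, the size may be rounded up or down.
- A range call with $\beta-\alpha\ge\varepsilon x$ for large $x$, where $\varepsilon>0$ is fixed, becomes $\sum_{j=\alpha'}^{\beta'}q(j)\mathrm T(j)$. Here $\alpha',\beta'\in[1,x-1]$ are integers within distance $1$ of $\alpha,\beta$, and all $q(j)\ge0$.

The parameters $\theta$ remain real. Every univariate recurrence of [3] is an integer version of a tame recurrence, and [3] reduces its separable bivariate recurrences to these.

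**Solutions.** A function on $X$ is *admissible* if it is positive and measurable, and is bounded above and away from zero on bounded sets. We write $\mathfrak e[H](x)$ for the value of $\mathfrak e$ with $H$ substituted for $\mathrm T$. A *solution* is an admissible $T$ with $T(x)=\mathfrak e[T](x)$ for all $x>x_0$ in $X$.

### 2.3 Motivating Examples

**Example 1 (Halving).** Let $T(1)=1$ and $T(n)=1+T(\lfloor n/2\rfloor)+T(\lceil n/2\rceil)$, so that $T(n)=2n-1$. The linear template of [3] is $dn+1$. Substitution gives $dn+3$, so the check fails for every $d$.

**Example 2 (Quick-Select).** If an adversary chooses the rank in each round, the continuous form of the recurrence is
$$T(x)=\sup_{1\le\theta\le x-1}\Big(x+\frac1x\int_\theta^{x-1}T(y)\,dy+\frac1x\int_{x-\theta}^{x-1}T(y)\,dy\Big).$$
In [3] the corresponding maximum is removed by hand.

**Example 3 (Square-root recursion).** The recurrence $T(x)=x\ln x+2\sqrt x\,T(\sqrt x)$ has the shape that arises in fast integer multiplication.

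**Example 4 (Paying for the smaller part).** For a constant $\gamma>0$, let
$$T(x)=\sup_{1\le\theta\le x/2}\Big(\frac{\theta}{\ln^\gamma(1+\theta)}+T(\theta)+T(x-\theta)\Big).$$

**Example 5 (A slowly varying optimum).** Let $T=1$ on $[1,e]$, and for $x>e$ let
$$T(x)=\sup_{\theta\ge1}\big(\theta^{-1}+(1-\theta^{-2})\,T(\ln x)\big).$$
The optimum is at $\theta=2T(\ln x)$, so $T(x)=T(\ln x)+1/(4T(\ln x))$. Each step raises $T^2$ by between $1/2$ and $9/16$. Hence both $T$ and the optimal parameter have order $\sqrt{\log^*x}$.

## 3 Asymptotic Runtime Analysis

**Definition 1 (Eligible bounds).** An admissible tame function $h$ on $[1,\infty)$ is *eligible* for a recurrence if all calls are unrounded point calls, or if $1/C\le h(x)\le x^C$ for some $C$ and all large $x$.

Functions such as $x\ln x$ are made admissible by changing them on a bounded interval.

**Definition 2 (Templates).** Put
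$$\ell_0(x)=x,\qquad \ell_{k+1}(x)=\ln(1+\ell_k(x)),\qquad V_k=1-\frac1{1+\ell_k}.$$
The upper and lower templates for $h$ are
$$\overline H_k=2^kV_k\,h,\qquad \underline H_k=\frac{h}{2^kV_k}.$$

**Theorem 1 (Completeness).** *Let $T$ solve a tame recurrence or an integer version of one, and let $h$ be eligible.*

*(a) $T=\mathcal O(h)$ if and only if there is $k$ with $\mathfrak e[\overline H_k](x)\le\overline H_k(x)$ for all large $x\in X$. Otherwise $T/h\to\infty$.*

*(b) $T=\Omega(h)$ if and only if there is $k$ with $\mathfrak e[\underline H_k](x)\ge\underline H_k(x)$ for all large $x\in X$. Otherwise $T/h\to0$.*

The corresponding algorithmic problem is as follows.

- *Input:* formulas for an exp-log recurrence and an exp-log function $h$. It is promised that the recurrence, or the integer version of interest, has a solution $T$ and that $h$ is eligible.
- *Output:* which of $T=\Theta(h)$, $T/h\to0$ and $T/h\to\infty$ holds.

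**Theorem 2 (Decidability).** *This problem is Turing equivalent to the first-order theory of $\mathbb R_{\exp}$. In particular, it is decidable if Schanuel's conjecture holds. With the same oracle, an eligible exp-log $h$ with $T=\Theta(h)$ can be found whenever one exists.*

**Theorem 3 (Gap).** *In the setting of Theorem 1, suppose that all blocks are parameter-free. If $T\ne\mathcal O(h)$, then $T=\Omega(h\log^*x)$.*

The recurrence $T(x)=1+T(\ln x)$ shows that this gap is optimal. Example 5 shows that the hypothesis on blocks is needed.

**Remark 1.** It matters that $\theta$ is real. Take a supremum over $\theta\in\mathbb Z^r$, with toll $x$ at the zeros of an integer polynomial and toll $1$ elsewhere. Deciding $T=\mathcal O(1)$ is then Hilbert's tenth problem.

## 4 The Decision Algorithm

*Main ideas.* We divide by $h$ and summarize each call by a mass and a size. We then define *good* blocks and show that they pass the check (Proposition 1). Every other block has an obstruction (Proposition 2), and obstructions force divergence (Proposition 3). The proofs of the lemmas and propositions are in the appendices.

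We treat both directions together. Fix $\sigma=+1$ for upper bounds and $\sigma=-1$ for lower bounds, and put
$$U=T/h,\qquad H_k=h\cdot(2^kV_k)^\sigma.$$
A block is *universal* if it is a supremum and $\sigma=+1$, or an infimum and $\sigma=-1$. Otherwise it is *existential*. For $y\le x$ let
$$\Delta_k(y,x)=V_k(x)-V_k(y),\qquad d_k(y,x)=\min\{1,\ \ell_k(x)-\ell_k(y)\}.$$
Since $\ln(1+\cdot)$ is 1-Lipschitz on $[0,\infty)$, both $\ell_k(x)-\ell_k(y)$ and $d_k(y,x)$ are non-increasing in $k$.

### 4.1 The Skeleton of a Block

Fix a block and let $t=f/h(x)$. Let $M_i[\Phi]$ be the value of the $i$-th call on the function $h\Phi$, divided by $h(x)$.

The *mass* $p_i$ is $M_i[1]$, computed before any passage to an integer version. The *size* $y_i$ is $g$ for a point call and $(\alpha+\beta)/2$ for a range call. The functions $t,p_i,y_i$ of $(x,\theta)$ form the *skeleton*. They are tame, because the antiderivatives of $y^jh(y)$ are tame.

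**Lemma 1.** *There are constants $\Lambda\ge1$ and $c_k>0$ with the following property. For all large $x\in X$, all $\theta$ and each call (whose index we omit), we have $M[\Phi]=\tilde p\,\mathbb E\Phi(Y)$ for a number $\tilde p$ and a random variable $Y\in X\cap[1,x-1]$ such that:*

*(N1) $\tilde p\ge p/\Lambda$ and $|\tilde p-p|\le\Lambda p\,\Delta_1(y,x)$;*

*(N2) $Y\le\Lambda y$, and $\Pr(Y\le u)\le\Lambda u/y$ for all $u\ge1$;*

*(N3) for $k\ge1$, $\ \mathbb E\Delta_k(Y,x)\ge c_k\Delta_k(y,x)$ and $c_k\,\mathbb E[\ell_k(x)-\ell_k(Y)]\le\ell_k(x)-\ell_k(y)$.*

The inductive check $\sigma(\mathfrak b[H_k]-H_k(x))\le0$ at $(x,\theta)$ reads
$$\sigma\Big(\frac{t}{(2^kV_k(x))^\sigma}+\sum_iM_i\big[(V_k/V_k(x))^\sigma\big]-1\Big)\le0.\tag{$C_k$}$$
Let $\hat C_k$ be the same inequality with $M_i[\Phi]$ replaced by $p_i\Phi(y_i)$. Let $S_k$ be the sentence $\forall^\infty x\,\forall\theta\,\hat C_k$ for a universal block, and $\forall^\infty x\,\exists\theta\,\hat C_k$ for an existential block. Quantifiers on $\theta$ always range over $\Theta(x)$.

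For $I\subseteq[m]$ put
$$P_I=t+\sum_{j\notin I}p_j,\qquad D_I=\sum_{i\in I}p_i-1,$$
$$(A_I,B_I)=\begin{cases}\big(P_I+D_I^+,\ (-D_I)^+\big)&\text{if }\sigma=+1,\\[2pt] \big((-D_I)^+,\ P_I+D_I^+\big)&\text{if }\sigma=-1.\end{cases}$$
Informally, the calls outside $I$ reach base cases and count as toll. The quantity $A_I$ works against the bound, and $B_I$ works in its favour.

The difference $A_I-B_I$ does not depend on $I$, and $(-D_I)^+$ does not decrease when $I$ shrinks. Hence
$$J\subseteq I\quad\Longrightarrow\quad A_J-A_I=B_J-B_I\ge0.\tag{1}$$

### 4.2 Good Blocks

To discuss all limiting behaviours of $(x,\theta)$ at once, we work in an ultrapower ${}^*\mathbb R$ of $\mathbb R$ over a non-principal ultrafilter on $\mathbb N$. All real sets and functions extend to it, and first-order statements transfer. We also use *saturation*: countably many internal conditions have a common solution if every finite subfamily has one.

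The indices $j,k,K$ and the constants $N$ are always standard. For $a,b\ge0$ we write $a\lesssim b$ if $a\le Nb$ for some $N$, and $a\ll b$ if $Na\le b$ for all $N$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

**Definition 3 (Good points and blocks).** Let $x$ be infinite, let $\theta\in\Theta(x)$, and let $I=\{i:y_i\text{ is infinite}\}$. The point $(x,\theta)$ is *good* if, for some $k$,
$$A_I\lesssim B_I+\sum_{i\in I}p_i\,\Delta_k(y_i,x).\tag{2}$$
A universal block is *good* if all such points are good. An existential block is *good* if every infinite $x$ has a good $\theta$.

**Proposition 1.** *A block $\mathfrak B$ is good if and only if $S_k$ holds for some $k$. In that case, for each sufficiently large $k$, we have $\sigma(\mathfrak B[H_k](x)-H_k(x))\le0$ for all large $x\in X$.*

### 4.3 Obstructions

**Definition 4 (Obstructions).** An existential block *has an obstruction* if the following two sentences hold for some $K\ge1$.

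- (E1) For all $I\subseteq[m]$ and all real $N\ge1$: $\ \forall^\infty x\,\forall\theta$, if $y_j\le N$ for all $j\notin I$, then $A_I>NB_I$.
- (E2) $\forall^\infty x\,\forall\theta\,\forall i$: $\ p_i\,d_K(y_i,x)\le K A_{[m]}$.

A universal block *has an obstruction* if the following sentence holds for some $K,s\ge1$, some $I\subseteq[m]$ and some map $\tau:I\to[s]$. Here $w_0=1$ and $x=w_s$.
$$
\forall^\infty w_1\cdots\forall^\infty w_s\ \exists\theta:\quad
\begin{cases}
A_I>0\ \text{ and }\ A_I\ge\ell_K(w_1)B_I,\\
y_j\le K&(j\notin I),\\
y_i\ge\ell_K(w_{\tau(i)})&(i\in I),\\
\ell_K\big(p_i\,d_K(y_i,x)/A_I\big)\le w_{\tau(i)-1}&(i\in I).
\end{cases}\tag{U}
$$

All these conditions become weaker as $K$ grows. The variables $w_1,\dots,w_{s-1}$ stand for quantities that tend to infinity more slowly than every $\ell_k(x)$, such as the optimal parameter in Example 5.

**Proposition 2.** *A block that is not good has an obstruction.*

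**Proposition 3.** *If $U^\sigma$ does not tend to infinity, then there is an infinite $x\in{}^*X$ at which every block $\mathfrak B$ with an obstruction satisfies $\sigma(\mathfrak B[T](x)-T(x))>0$.*

### 4.4 The Algorithm and Its Correctness

Read $\mathfrak e$ as a Boolean formula in its blocks. For $\sigma=+1$, read $\max$ as "and" and $\min$ as "or". For $\sigma=-1$, exchange the two. A truth assignment is *valid* if every true block is good and every false block has an obstruction. By Proposition 2, a valid assignment exists.

*Proof of Theorem 1.* We first check soundness. The operator $\mathfrak e$ is monotone. Since tolls are non-negative, $\mathfrak e[CH]\le C\,\mathfrak e[H]$ for $C\ge1$, and the reverse inequality holds for $0<C\le1$. If $H_k$ passes the check beyond $x_1\ge x_0$, we may therefore scale it so that it bounds $T$ on $[1,x_1]$ and still passes. Induction on $\lceil x\rceil$ extends the bound to all $x$. As $H_k=\Theta(h)$, the function $U^\sigma$ is bounded.

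Now take any valid assignment. If the formula is true, then Proposition 1 and induction on $\mathfrak e$ show that $H_k$ passes the check for large $k$.

If the formula is false, then $U^\sigma\to\infty$. Otherwise Proposition 3 and induction on $\mathfrak e$ would give an infinite $x$ with $\sigma(\mathfrak e[T](x)-T(x))>0$, contradicting the recurrence. ∎

**Algorithm** *ExpLogDec*. The algorithm uses an oracle for the theory of $\mathbb R_{\exp}$ and runs once for each $\sigma$.

1. *Preparation.* If there are range calls, let $d$ bound the degrees of their polynomials. Replace $h$ by $\tilde h=(x^{d+1}h)^{(d+1)}$ on $[x_1,\infty)$ and by $1$ below $x_1$. The integer $x_1$ is chosen so that, on this ray, $h$ is $C^{d+1}$ and $\tilde h/h$ lies between two positive constants.
2. *Skeletons.* Write down exp-log definitions of the skeleton of each block.
3. *Search.* For each block, test the sentences $S_k$ and the obstruction sentences alternately until one holds. Mark the block true in the first case and false in the second.
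4. *Evaluation.* Report that $U^\sigma$ is bounded if the Boolean formula is true, and that $U^\sigma\to\infty$ otherwise.

*Proof of Theorem 2.* Suppose a positive tame function $W$ has $\ln W/\ln x\to\gamma>0$. By l'Hôpital's rule, $W'\sim\gamma W/x$. Applying this $d+1$ times, starting from $x^{d+1}h$, shows that $\tilde h/h$ has a positive limit. So $x_1$ exists, and the oracle finds it.

For $j\le d$, integration by parts gives an exp-log antiderivative of $y^j\tilde h(y)$. Hence Step 2 is effective. Step 3 terminates with a valid assignment by Propositions 1 and 2. Step 4 is correct by the proof of Theorem 1.

Conversely, given a sentence $\varphi$, let $T(x)=1$ if $\varphi$ holds and $T(x)=x$ otherwise. This is an exp-log recurrence, and $T=\Theta(1)$ if and only if $\varphi$ holds.

The theory of $\mathbb R_{\exp}$ is decidable under Schanuel's conjecture [15]. Finally, eligibility is a first-order property, so we can enumerate and test all eligible exp-log bounds. ∎

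**Analysis of the examples of Section 2.3.** For a single block, the bound holds exactly when the block is good. Thus (2) serves as a master theorem.

1. In Example 1, take $h=x$. Then $D_I=0$ and $t=1/x\lesssim\Delta_0(x/2,x)$, so $T=\Theta(n)$.
2. In Example 2, take $h=x$. Then $t=1$ and $-1\le D_I\le-1/4$, so $T=\Theta(x)$.
3. In Example 3, take $h=x\ln x\ln\ln x$. Then $t=1/\ln\ln x$ and $D_I=-t\ln2$, so $T=\Theta(h)$.
4. In Example 4, take $h=x$ and $\sigma=+1$. Points with finite $\theta$ have $A_I\asymp B_I$ and are good. For infinite $\theta$ we have $B_I=0$ and $A_I\asymp p_1/\ln^\gamma\theta$. If $\gamma>1$, then $A_I\lesssim p_1\Delta_2(\theta,2\theta)\le p_1\Delta_2(\theta,x)$. If $\gamma\le1$, the point $\theta=x/2$ is not good. Hence $T=\mathcal O(x)$ exactly when $\gamma>1$.

## 5 Related Work

Our starting point is the completeness question of [3]. That algorithm runs in linear time and computes explicit constants. We claim no complexity bound for ours.

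The theorem of Akra and Bazzi [1] treats constant coefficients and proportional sizes. Perturbed sizes are studied in [11, 12, 16], finer asymptotics in [7], and full-history sums in [17]. Particular families with minimization or maximization are solved in [8, 13]. These results give formulas, and some allow tolls that are not tame, but each assumes a particular shape of recurrence. Tail bounds are treated in [10, 21].

Rustenholz et al. [18, 19] search for solutions and inductive bounds of general, possibly multivariate, recurrences. To our knowledge, no fixed family of templates was previously known to be complete for recurrences with arbitrary exp-log coefficients and sizes.

Several of our ingredients have precedents. Subtracting a lower-order term is a textbook device [5], and Leighton [12] strengthens an induction by an inverse power of a logarithm. That logarithmic tests decide convergence for a single exp-log integrand belongs to Hardy's theory [9]. This is essentially the case $T(x)=T(x-1)+f(x)$, $h=1$ of Theorem 1. Lemma 2(a) and (b) are standard consequences of exponential boundedness. The proof of Proposition 3 adapts the perturbed maximum principle of analysis. O-minimality has been used to find invariants of linear loops [2], and Schanuel's conjecture to decide big-O questions for weighted automata [4].

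## 6 Conclusion

For the recurrences and bounds considered here, an induction hypothesis can always be obtained from the bound by a correction involving one iterated logarithm. Failure of a bound has a finite first-order certificate. Three extensions remain open: nested alternation of suprema and infima over real parameters, mutual recursion, and several interacting size variables. It would also be useful to bound $k$ in terms of the syntax of the input.

## A Details for the Skeleton

### A.1 Estimates for Iterated Logarithms

The functions $\ell_k$ and $V_k$ are increasing and concave. As $k\to\infty$, $V_k\to0$ uniformly on bounded sets. We have
$$\ell_{k+1}'=\frac{\ell_k'}{1+\ell_k},\qquad V_k'=\frac{\ell_k'}{(1+\ell_k)^2}.$$
So $u\ell_k'(u)$ and $uV_k'(u)$ are slowly varying for $k\ge1$. At infinite arguments,
$$V_0'\ll V_1'\ll V_2'\ll\cdots\ll\ell_2'\ll\ell_1'\ll\ell_0'.\tag{3}$$
Integrating, and using $\Delta_1(y,x)\le1/\ell_1(y)$, we get for infinite $y<x$ and all $k$
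$$\Delta_k(y,x)\ll\Delta_{k+1}(y,x),\qquad\Delta_1(y,x)\ll d_k(y,x).\tag{4}$$

Let $x$ be infinite and $y<x$. We call $y$ *$K$-near* if $\ell_K(x)-\ell_K(y)\le1$, and *far* if it is not $K$-near for any $K$. Put
$$\nu_K(y,x)=\frac{\ell_K(x)-\ell_K(y)}{\ell_K'(x)}.$$
For $k\ge K$ we have $V_k=V_{k-K}\circ\ell_K$ and $\ell_k=\ell_{k-K}\circ\ell_K$. The derivatives of the outer functions vary by a bounded factor on unit intervals. Hence
$$\Delta_k(y,x)\asymp\nu_K(y,x)V_k'(x),\qquad d_k(y,x)\asymp\nu_K(y,x)\ell_k'(x)\qquad(y\ K\text{-near},\ k\ge K).\tag{5}$$
If $y$ is far, then $\ell_{k+1}(x)-\ell_{k+1}(y)>1$ for all $k$, which gives
$$d_k(y,x)=1,\qquad 1+\ell_k(y)\le\frac{1+\ell_k(x)}e,\qquad\Delta_k(y,x)\asymp\frac1{1+\ell_k(y)}.\tag{6}$$

### A.2 Proof of Lemma 1

Implied constants in this proof are independent of $x$ and $\theta$. We first establish (N1), (N2) and
$$x-Y\le\Lambda(x-y),\qquad\mathbb E(x-Y)\ge(x-y)/\Lambda.\tag{7}$$
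For unrounded point calls and calls of mass zero there is nothing to prove.

In the other cases $h$ lies between a positive constant and a polynomial. It is eventually monotone, and $uh'(u)/h(u)$ has a finite limit. Therefore
$$h(u)\lesssim h(v)\ \text{ for }u\le2v,\qquad h(u)/h(v)=1+\mathcal O(1/v)\ \text{ for }|u-v|\le1.$$

*Rounded point calls.* Here $Y$ is the rounded value of $y=g$, and $\tilde p=p\,h(Y)/h(y)$. So (N2), (7) and $\tilde p\gtrsim p$ are immediate. For (N1) it remains to see that $\Delta_1(y,x)\gtrsim1/y$. If $y\ge x/2$, use $\Delta_1(y,x)\ge V_1'(x)\ln^2x$. Otherwise use $\Delta_1(y,x)\ge\Delta_1(y,2y)$.

*Integrals.* Here $\tilde p=p$, and $Y$ has density proportional to $qh$ on $[\alpha,\beta]$. All norms on polynomials of bounded degree are equivalent. So $Q=\max_{[\alpha,\beta]}q$ is at most a constant times the mean of $q$ on $[y,\beta]$. Also $h(u)\lesssim h(v)$ whenever $u\le\beta$ and $v\ge y$, since $\beta\le2y$. The density is therefore $\mathcal O(1/(\beta-\alpha))$.

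Now (N2) follows from $(u-\alpha)/(\beta-\alpha)\le u/\beta$ for $u\le\beta$. Further, $x-Y\le x-\alpha\le2(x-y)$ and $\mathbb E(\beta-Y)\gtrsim\beta-\alpha$, which give (7).

*Sums.* Since $\beta-\alpha\ge\varepsilon x$, we have $|q|\lesssim Q$ and $|q'|\lesssim Q/x$ on $[1,x]$. So $qh$ has maximum and total variation $\mathcal O(Qh(x))$ there. The sum of $qh$ thus differs from its integral by $\mathcal O(Qh(x))$, while the integral is $\gtrsim xQh(x)$.

Hence $\tilde p=p(1+\mathcal O(1/x))$, and each value of $Y$ has probability $\mathcal O(1/x)$. Together with $\varepsilon x/2\le y\le(1-\varepsilon/2)x$, this gives (N1), (N2) and (7).

*First inequality of (N3).* If $y\ge x/(2\Lambda)$, then by concavity
$$\mathbb E\Delta_k(Y,x)\ge V_k'(x)\,\mathbb E(x-Y)\gtrsim V_k'(y)(x-y)\ge\Delta_k(y,x).$$
Otherwise $\Delta_k(Y,x)\ge\Delta_k(\Lambda y,x)$, and the missing part satisfies
$$\Delta_k(y,\Lambda y)\lesssim\Delta_k(\Lambda y,2\Lambda y)\le\Delta_k(\Lambda y,x).$$

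*Second inequality of (N3).* If $\Lambda(x-y)\le x/2$, then $Y\ge x/2$ and
$$\ell_k(x)-\ell_k(Y)\le\Lambda(x-y)\,\ell_k'(x/2)\lesssim\ell_k(x)-\ell_k(y).$$
Otherwise $\ell_k(x)-\ell_k(y)\gtrsim y\ell_k'(y)$. By (N2) and slow variation,
$$\mathbb E(\ell_k(y)-\ell_k(Y))^+=\int_1^y\ell_k'(u)\Pr(Y\le u)\,du\le\frac\Lambda y\int_1^yu\ell_k'(u)\,du\lesssim y\ell_k'(y).\qquad∎$$

## B Uniformity in Tame Families

We write $\exp_K$ for the $K$-th iterate of $\exp$.

**Lemma 2.** *Let $g(w,x)$ be tame, with $w\in\mathbb R^r$. There is one $K$ such that, for every $w$:*

*(a) $g(w,\cdot)\le\exp_K$ eventually;*

*(b) $g(w,\cdot)$ is eventually bounded above, or eventually at least $\ell_K$;*

*(c) $g(w,\cdot)$ is eventually at most $V_K'$, or eventually at least $\ell_K'$.*

*Proof.* Each statement persists when $K$ grows, so we may treat them separately.

(a) By cell decomposition we may assume that $g$ is continuous on $\{(w,x):w\in C,\ x>a(w)\}$, where $C$ is a cell and $a$ is continuous. After a tame homeomorphism, $C=\mathbb R^{r'}$. The function
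$$G(x)=\max\{g(w,x):|w|\le x,\ a(w)+1\le x\}$$
is tame, and it is finite by compactness. It eventually dominates each $g(w,\cdot)$, and it is eventually below some $\exp_K$.

(b) For those $w$ with $g(w,\cdot)\to\infty$, apply (a) to the family
$$(w,v)\mapsto\sup\big(\{1\}\cup\{x\ge1:g(w,x)\le v\}\big).$$
This gives $x\le\exp_K(g(w,x))$ eventually, and so $g(w,\cdot)\ge\ell_{K+1}$ eventually.

(c) First consider a single function $g$. We may assume that it is positive and continuous on a ray. Limits of quotients of tame functions exist, so l'Hôpital's rule applies. If $\int^xg\to\infty$, then (b) gives $\int^xg\ge\ell_k(x)$ eventually for some $k$, and hence $g/\ell_{k+1}'\to\infty$. Otherwise (b) gives $\int_x^\infty g\le1/\ell_k(x)=o(1-V_{k+1}(x))$, and hence $g/V_{k+1}'\to0$.

For a family, let $E_k$ be the set of $w$ for which $V_k'<g(w,\cdot)<\ell_k'$ eventually. These sets decrease by (3). Suppose that none is empty.

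Take $K$ from (b) for the family $g(w,x)/g(w',x)$. For $w,w'\in E_{K+1}$ this ratio is eventually at most $(1+\ell_{K+1})^2=o(\ell_K)$, so it is bounded. Thus all functions $g(w,\cdot)$ with $w\in E_{K+1}$ have the same order.

Fix one of them. Since every $E_k$ is non-empty, this function is $\Omega(V_k')$ and $\mathcal O(\ell_k')$ for every $k$. By (3), that contradicts the case of a single function. ∎

For positive infinite $a,b$, write $a\prec b$ if $a<\ell_k(b)$ for all $k$. The relation "neither $a\prec b$ nor $b\prec a$" is an equivalence. We call its classes *scales*; they are linearly ordered by $\prec$. A tuple of positive infinite numbers is *separated* if $w_1\prec\dots\prec w_s$.

**Lemma 3.** *Let $S\subseteq\mathbb R^s$ be tame and let $w$ be separated. Then $w\in{}^*S$ if and only if $\forall^\infty v_1\cdots\forall^\infty v_s\ (v\in S)$.*

*Proof.* On tame properties, negation commutes with $\forall^\infty$. So it suffices to prove "if". We use induction on $s$, the case $s=1$ being clear.

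Let $S'$ be the set of $v'\in\mathbb R^{s-1}$ with $\forall^\infty v_s\ ((v',v_s)\in S)$. For $v'\in S'$ let $a(v')$ be the infimum of the valid non-negative thresholds for $v_s$, and put $a=0$ elsewhere. By Lemma 2(a), there is $K$ such that $a(v')\le\exp_K(v_{s-1})$ for all $v_1,\dots,v_{s-2}$ and all large $v_{s-1}$.

Apply the induction hypothesis to $w'=(w_1,\dots,w_{s-1})$. It gives $w'\in{}^*S'$ and $a(w')\le\exp_K(w_{s-1})<w_s$. Hence $w\in{}^*S$. ∎

**Lemma 4.** *Let $\Gamma(z,u)\ge1$ be tame, with $\Gamma(z,\cdot)\to\infty$ for each $z\ge2$. Let $x$ be infinite. There are $K$ and a real $z_1\ge2$ such that, for all sufficiently large $j$,*
$$\ell_K\big(\Gamma(\ell_j(x),x)\big)\le\ell_K\big(\Gamma(z_1,x)\big)+\ell_j(x).$$

*Proof.* By cell decomposition, $\Gamma$ is $C^1$ on an open set $\{z>z_0,\ u>a(z)\}$. Each $\Gamma(z,\cdot)$ is eventually strictly increasing. For large $v$, let $u$ be the largest solution of $\Gamma(z,u)=v$. Put $g(z,v)=1/\partial_z\Gamma(z,u)$ if this derivative is positive, and $g(z,v)=1$ otherwise.

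Lemma 2(c) gives $K$ such that, for each $z>z_0$, one of the inequalities
$$\partial_z\,\ell_K(\Gamma(z,u))\le1,\qquad\partial_z\,V_K(\Gamma(z,u))\ge1$$
holds for all large $u$. By o-minimality, the same one does so for all large $z$.

By Lemma 3, that inequality and the $C^1$ property hold at $(z,x)$ for every infinite $z\prec x$. They then hold for all $z\in[z_1,\ell_{j_0}(x)]$, for some real $z_1$ and some $j_0$. Otherwise saturation would give an infinite $z\prec x$ at which they fail.

The second inequality cannot hold on this interval, because $0<V_K<1$. Integrating the first proves the lemma. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 1

Fix a point $(x,\theta)$ with $x$ infinite. Let $I$ be its set of infinite sizes, and omit the subscript $I$. Put
$$W_k=(V_k/V_k(x))^\sigma,\qquad\Sigma_k=\sum_{i\in I}p_i\Delta_k(y_i,x).$$

*Step 1: a good point with $x\in{}^*X$ satisfies some $C_k$.* Suppose that $A\le N(B+\Sigma_{k_0})$, with $N,k_0\ge1$. The left side of $C_k$ equals
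$$\sigma(P^{(k)}+D)+\sum_{i\in I}\sigma(M_i[W_k]-p_i),\qquad\text{where}\quad P^{(k)}=\frac t{(2^kV_k(x))^\sigma}+\sum_{j\notin I}M_j[W_k].$$

By (N2), the calls outside $I$ are supported on a bounded interval. There $V_k\to0$ uniformly, whereas each $V_k(x)$ is infinitely close to $1$. By (N1), we can therefore fix $k>k_0$ with $P^{(k)}\le P/N$ if $\sigma=+1$, and with $P^{(k)}\ge NP$ if $\sigma=-1$.

Then $\sigma(P^{(k)}+D)\le N\Sigma_{k_0}$, as the following cases show.

- If $\sigma=+1$ and $D\ge0$, the left side is at most $A$, and $B=0$.
- If $\sigma=+1$ and $D<0$, it is at most $A/N-B$.
- If $\sigma=-1$ and $D\ge0$, it is at most $0$.
- If $\sigma=-1$ and $D<0$, it is at most $A-NB$.

For both signs we have $\sigma(1-W_k(y))\ge\Delta_k(y,x)$. So for $i\in I$, (N1) and (N3) give
$$\sigma(M_i[W_k]-p_i)\le\Lambda p_i\Delta_1(y_i,x)-\frac{c_k}\Lambda p_i\Delta_k(y_i,x).$$
By (4), $\Sigma_1\ll\Sigma_k$ and $\Sigma_{k_0}\ll\Sigma_k$. Hence $C_k$ holds. The same argument with $Y_i=y_i$ shows that every good point satisfies some $\hat C_k$.

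*Step 2: a point that satisfies $\hat C_k$ is good.* For fixed $k$, the terms of $\hat C_k$ from the toll and the calls outside $I$ add up to a quantity $\asymp P$. For $i\in I$ we have $|W_k(y_i)-1|\le2\Delta_k(y_i,x)$. So $\hat C_k$ gives $cA-B/c\le2\Sigma_k$ for some real $c>0$, which implies (2). By transfer, $S_k$ implies that the block is good.

*Step 3: one $k$ suffices.* The ratio $r=V_{k+1}/V_k$ is continuous, tame and less than $1$, and it tends to $1$. So there is a real $n_k$ such that $r(x)\ge1/2$ and $r(y)\le r(x)$ whenever $x\ge n_k$ and $1\le y\le x$. Comparing term by term, $C_k$ implies $C_{k+1}$ for all $x\ge n_k$ and all $\theta$. The same holds for $\hat C_k$.

Let the block be good and universal. Suppose that each $C_k$ fails for arbitrarily large $x\in X$. Choose $(x_k,\theta_k)$ violating $C_k$, with $x_k\ge\max(k,n_0,\dots,n_k)$. This pair violates $C_j$ for all $j\le k$. The sequence thus defines a point of the ultrapower that violates every $C_j$, contradicting Step 1.

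For a good existential block, choose $x_k$ at which every $\theta$ violates $C_k$, and argue in the same way. In both cases the check holds eventually for some $k$, and hence for each larger $k$. The same argument for $\hat C_k$ gives $S_k$. ∎

### C.2 Proof of Proposition 2 for Universal Blocks

Let $(x,\theta)$ be a point that is not good. Let $I$ be its set of infinite sizes, and omit the subscript $I$. Then $A>0$ and $B\ll A$, and $p_i\Delta_k(y_i,x)\ll A$ for all $i\in I$ and all $k$.

Let $F\subseteq I$ be the set of $i$ with $y_i$ far. By (6), for $i\in F$ the ratio $p_i/A$ is finite or satisfies $p_i/A\prec y_i$.

*Choice of scales.* Consider the following infinite numbers:

- $x$ and $\min(x,A/B)$, the latter being read as $x$ if $B=0$;
- the sizes $y_i$ with $i\in F$;
- those ratios $p_i/A$ with $i\in F$ that are infinite.

All are at most $x$. Choose representatives $w_1\prec\dots\prec w_s=x$ of their scales. For $i\in F$ let $\tau(i)$ be the index of the scale of $y_i$, and for $i\in I\setminus F$ let $\tau(i)=s$.

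For large $K$, the parameter $\theta$ then satisfies the first two lines of (U), and it satisfies the last two lines for $i\in F$. We also take $K$ so large that $y_i$ is $K$-near for all $i\in I\setminus F$.

*The near calls.* Define a tame function $\rho$ on $\mathbb R^s$. Let $\rho(v)$ be the supremum of those $\xi\in[0,1]$ for which some $\theta'\in\Theta(v_s)$ satisfies the conditions just listed, with $v$ in place of $w$, together with
$$\ell_K(v_s)-\ell_K(y_i)\le1,\qquad\xi\,p_i\,\nu_K(y_i,v_s)\le A_I\qquad(i\in I\setminus F).$$
Put $\rho(v)=0$ if there is no such $\theta'$.

By (5), the parameter $\theta$ shows that $\rho(w)\ge V_k'(x)$ for every $k$. Lemmas 2(c) and 3 give $k\ge K$ such that $\rho(w)\le V_k'(x)$ or $\rho(w)\ge\ell_k'(x)$. The first alternative is excluded by (3).

So some $\theta'$ satisfies the conditions with $\xi=\ell_k'(x)/2$. At $\theta'$, for $i\in I\setminus F$, we have $y_i\ge\ell_{K+1}(x)$, and (5) gives $p_i\,d_k(y_i,x)\lesssim A_I$. After enlarging $K$, all four lines of (U) hold at $(w,\theta')$. By Lemma 3, the sentence (U) is true. ∎

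### C.3 Proof of Proposition 2 for Existential Blocks

Suppose that there is no obstruction, and fix an infinite $x$. We find a good parameter at $x$.

If (E1) fails for some $I$ and $N$, then by o-minimality there is $\theta$ at $x$ with $A_I\le NB_I$ and $y_j\le N$ for $j\notin I$. Its set of infinite sizes is contained in $I$, so it is good by (1).

Otherwise (E2) fails for every $K$. Write $A=A_{[m]}$. We use two sufficient conditions for a parameter to be good. In both, $J$ denotes its set of infinite sizes, and (1) gives $A_J\le A+B_J$.

- (G1) Some $y_i$ is infinite and $A\lesssim p_i\Delta_k(y_i,x)$ for some $k$. Then (2) is immediate.
- (G2) Some $y_i$ is finite and $2A\le p_i$. Then $B_J\ge p_i-A$ if $\sigma=+1$, and $B_J\ge p_i$ if $\sigma=-1$. So $B_J\ge A$, and $A_J\le2B_J$.

By o-minimality and saturation, there are $\theta$ at $x$ and an index $i$ with $p_i>0$ and $A\ll p_i\,d_K(y_i,x)$ for every $K$. Let $y$ be the size $y_i$ at this $\theta$.

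*Case 1: $y$ is $K$-near for some $K$.* Let $\rho(u)$ be the infimum of $A/(p_i\nu_K(y_i,u))$ over those parameters in $\Theta(u)$ with $p_i>0$ and $\ell_K(u)-\ell_K(y_i)\le1$. This is a tame function for large $u$.

By (5), $\rho(x)\ll\ell_k'(x)$ for every $k$. Lemma 2(c) therefore gives $\rho(x)\le V_k'(x)$ for some $k\ge K$. Choose a parameter whose ratio is at most $2V_k'(x)$. By (5), it satisfies (G1).

*Case 2: $y$ is far.* Let
$$\Gamma(z,u)=\inf\big(\{u\}\cup\{y_i(u,\theta'):\theta'\in\Theta(u),\ p_i>0,\ zA\le p_i\}\big).$$
This function is tame and non-decreasing in $z$. Moreover, $\Gamma(z,x)\le y$ for every real $z$.

If $\Gamma(2,x)$ is finite, some parameter satisfies (G2). Otherwise $\Gamma(z,\cdot)\to\infty$ for every $z\ge2$, and Lemma 4 applies. Take its $K$ and a large $j>K$. Every $y'\le\Gamma(\ell_j(x),x)+1$ satisfies
$$\ell_K(y')\le\ell_K(y)+\ell_j(x)+1\le3\max\{\ell_K(y),\ell_{K+1}(x)\}.$$
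Applying $\ell_{j-K}$ and using (6), we obtain
$$\ell_j(y')\le\max\{\ell_j(y),\ell_{j+1}(x)\}+\ln3\le\ell_j(x)/2.$$

In particular, $\Gamma(\ell_j(x),x)<x$. So there is a parameter with $\ell_j(x)A\le p_i$ whose size $y_i$ is such a $y'$. This size is at least $\Gamma(2,x)$, so it is infinite. Also $\Delta_j(y_i,x)\gtrsim1/\ell_j(x)$. The parameter therefore satisfies (G1). ∎

### C.4 Proof of Proposition 3

Let $u=U^\sigma$ and $\lambda=\liminf u<\infty$, the limit being taken along $X$.

*Step 1: choice of $x$.* For $n\ge1$, put $\Psi_n=1+\ell_n/n$ if $\lambda>0$, and $\Psi_n=1$ if $\lambda=0$. Let $Z_n=u/\Psi_n$. Along a sequence on which $u\to\lambda$ we have $Z_n\to0$. So we can pick a point of $X$ at which $u\le\lambda+1/n$ and $Z_n<\inf_{X\cap[1,n]}Z_n$.

While some point of $X$ at least $1$ below the current point has a smaller value of $Z_n$, move to it. This process stops at some $x_n>n$ with
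$$u(x_n)\le\lambda+1/n,\qquad Z_n(y)\ge Z_n(x_n)\quad\text{for all }y\le x_n-1.$$

Let $x$ be the element of the ultrapower given by $(x_n)$. It is infinite, and $u(x)$ is infinitely close to $\lambda$. For $y\le x-1$ put
$$\delta(y)=\sigma\big(U(y)/U(x)-1\big).$$
We claim that there are an infinitesimal $\kappa>0$ and a real, bounded, non-increasing function $\eta_0\to0$ such that
$$\delta(y)\ge-\kappa\,(\ell_K(x)-\ell_K(y))\ \text{ for all }K,\qquad\delta(y)\ge-\eta_0(y)-\kappa.\tag{8}$$

If $\lambda=0$, then $\delta\ge0$. If $\lambda>0$, the first inequality follows from $u(y)/u(x_n)\ge\Psi_n(y)/\Psi_n(x_n)$ and $\Psi_n\ge1$. The second holds with
$$\eta_0(y)=\sup_{y'\ge y}\big(\sigma(1-U(y')/\lambda^\sigma)\big)^+,$$
because $U(x)$ is infinitely close to $\lambda^\sigma$.

*Step 2: an inequality for bodies.* Fix a block, a parameter $\theta$ at $x$, a set $I$ and a real $N$ with $y_j\le N$ for $j\notin I$. We show that
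$$\sigma\Big(\frac{\mathfrak b[T](x,\theta)}{T(x)}-1\Big)\ge cA_I-\frac{B_I}c-\sum_{i\in I}r_i.\tag{9}$$
Here the real $c>0$ depends only on $N$ and the block, and the losses $r_i\ge0$ satisfy
$$r_i\le p_i(\eta(y_i)+\kappa'),\qquad r_i\ll p_i\,d_K(y_i,x)\ \text{ for all }K\ge1\text{ if }y_i\text{ is infinite}.\tag{10}$$
In (10), $\kappa'$ is infinitesimal and $\eta\to0$ is a real non-increasing function independent of $\theta$, $I$ and $N$.

The left side of (9) equals
$$\sigma\Big(\frac{t+\sum_{j\notin I}M_j[U]}{U(x)}+D_I\Big)+\sum_{i\in I}\big(\sigma(\tilde p_i-p_i)+\tilde p_i\,\mathbb E\delta(Y_i)\big).$$
By (N1), (N2) and admissibility, the numerator in the first term lies between two positive real multiples of $P_I$. Also $U(x)^\sigma\le\lambda+1$. So the first term is at least $cA_I-B_I/c$.

Let $r_i$ be the negative part of the $i$-th summand. By (N2),
$$\mathbb E\eta_0(Y_i)\le\eta_0(\sqrt{y_i})+\Lambda\eta_0(1)/\sqrt{y_i}.$$
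Together with (N1), $\Delta_1(y_i,x)\le1/\ell_1(y_i)$ and the second part of (8), this proves the first part of (10).

If $y_i$ is infinite, it follows that $r_i\ll p_i$. The first part of (8), with (N1), (N3) and (4), gives $r_i\ll p_i(\ell_K(x)-\ell_K(y_i))$. This proves the second part of (10).

*Step 3: a universal block with an obstruction.* Take $c$ from (9) for $N=K$. Choose real numbers $w_1,\dots,w_{s-1}$ in turn. Take each $w_j$ so large that the remaining part of (U) holds and
$$\ell_K(w_j)\ge\max(1,4/c^2),\qquad m\,\eta(\ell_K(w_j))\,\ell_K^{-1}(w_{j-1})\le c/4.$$
Put $w_s=x$. Since $x$ is infinite, (U) provides a parameter $\theta$ at $x$. It satisfies $B_I/c\le cA_I/4$, and for $i\in I$ it satisfies
$$p_i\,d_K(y_i,x)\le\ell_K^{-1}(w_{\tau(i)-1})\,A_I,$$
where the factor on the right is real.

If $y_i$ is infinite, then $r_i\ll A_I$ by (10). If $y_i$ is finite, then $\tau(i)<s$ and $d_K(y_i,x)=1$. Since $y_i\ge\ell_K(w_{\tau(i)})$, the ratio $r_i/A_I$ is then at most $c/(4m)$ plus an infinitesimal.

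The right side of (9) is therefore at least $cA_I/3>0$. As the block is universal, $\sigma(\mathfrak B[T](x)-T(x))>0$.

*Step 4: an existential block with an obstruction.* Suppose that $\sigma(\mathfrak B[T](x)-T(x))\le0$. Then some $\theta$ makes the left side of (9) at most $e^{-x}$. Let $I$ be its set of infinite sizes.

By (E1), $B_I\ll A_I$. By (E2), (1) and (10), $r_i\ll A_I$ for all $i\in I$. So (9) gives $A_I\lesssim e^{-x}$.

If $\sum_{i\in I}p_i<1/2$, then $A_I+B_I\ge1/2$, and so $A_I\gtrsim1$. Otherwise (E2) and $y_i\le x-1$ give $A_I\gtrsim\ell_K'(x)\ge x^{-2}$. Both cases contradict $A_I\lesssim e^{-x}$. ∎

## D Proof of Theorem 3

Let $\psi(x)=\ln x$ on $[1,e]$, and $\psi(x)=1+\psi(\ln x)$ for $x>e$. Then $\psi(x)=\log^*x+\mathcal O(1)$ and $\psi'(x)\le1/x$. Also $\psi'=\mathcal O(\ell_K')$ for every $K$.

Take $\sigma=+1$. We may regard every parameter-free block as an infimum, and hence as existential. Since $T\ne\mathcal O(h)$, the Boolean formula is false under a valid assignment.

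Consider a false block and let $I=\{i:y_i\to\infty\}$. The other sizes are bounded. By (E1), (E2) and Lemma 2(b), there is $K$ such that, for large $x$ and $i\in I$,
$$A_I\ge\ell_K(x)B_I,\qquad y_i\ge\ell_K(x),\qquad p_i\,d_K(y_i,x)\le KA_I.$$
In particular $\psi(x)-\psi(y_i)=\mathcal O(1)$.

By (N2), $\mathbb E(\psi(y_i)-\psi(Y_i))^+\le\Lambda$. Together with (N3), this gives
$$\mathbb E[\psi(x)-\psi(Y_i)]=\mathcal O(d_K(y_i,x)).$$
Since $\psi V_1'=o(\ell_K')$ and $\psi=o(\ell_1)$, we also have $\psi(x)\Delta_1(y_i,x)=o(d_K(y_i,x))$.

Let $\Phi=N+\psi$ for a real $N\ge1$. By (N1) and these estimates, there is $C$ independent of $N$ such that, for large $x$,
$$Nt+\sum_iM_i[\Phi]-\Phi(x)\ \ge\ \frac N\Lambda A_I-\Phi(x)B_I-CA_I.$$
We have $\Phi(x)B_I=o(A_I)$. So the right side is eventually non-negative once $N$ is large. Fix one $N$ that works for all false blocks.

There is thus $x_1\ge x_0$ such that, for all $0<c\le1/N$, every false block satisfies $\mathfrak B[ch\Phi]\ge ch\Phi$ beyond $x_1$. A false maximum has a false argument, and a false minimum has only false arguments. Hence $\mathfrak e[ch\Phi]\ge ch\Phi$ beyond $x_1$.

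Choose $c$ so small that $T\ge ch\Phi$ on $X\cap[1,x_1]$. Induction on $\lceil x\rceil$ gives $T\ge ch\Phi$ on all of $X$. ∎
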